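# On the Polyhedral Separability of Arithmetic Progressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sets of integer points are given as finite unions of arithmetic progressions. For every fixed $k$ in any fixed dimension, if a convex polyhedron with $k$ facets separates them, then one with at most $2k-1$ facets can be found in polynomial time. The number $2k-1$ is optimal, however much time is allowed. There is a fixed dimension in which, for every $k\ge2$, no algorithm distinguishes sets that are separable with $k$ facets from sets that are not separable with $2k-2$ hyperplanes through any boolean formula. For finite progressions with lengths written in binary, the same distinction is NP-hard in dimension 30.

## 1. Introduction

A *progression* is a set $\{p+mr: m\in Z,\ 0\le m\le \ell\}$, where $p,r\in Z^d$ and $\ell$ is a nonnegative integer or $\infty$. It is specified by writing $p$, $r$, and $\ell$ in binary. We study two problems of Megiddo [8] for sets presented in this way.

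**Problem (Separability with $k$ Facets).** Given finite unions of progressions $P,Q\subset Z^d$, recognize whether there exist at most $k$ real affine functions such that

- (i) all of them are negative at every point of $P$, and
- (ii) at every point of $Q$, at least one of them is positive.

**Problem (Separability with $k$ Hyperplanes).** Given $P$ and $Q$ as above, recognize whether there exist at most $k$ hyperplanes such that every $\pi\in P$ is strictly separated from every $\rho\in Q$ by at least one of them.

A solution of the first problem solves the second. So does any family of $k$ hyperplanes that separates the sets through a boolean formula [8, Proposition 3].

For explicitly listed points, Megiddo proved that separability is NP-complete for $k=2$ in general dimension, and also for a general number of lines in the plane. He showed that it takes polynomial time when both $k$ and $d$ are fixed. In general dimension, Khot and Saket [6] showed that, unless NP = RP, separability with two facets cannot be distinguished efficiently from inseparability with any given constant number of hyperplanes. Separability with two hyperplanes is also W[1]-hard with respect to $d$ [4].

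Separation of infinite sets of integer points arises in integer programming and in automata theory. Kaibel and Weltge [5] studied the number of facets needed to separate a finite set from the rest of $Z^d$. Averkov and Schymura [1] showed that this number is computable for $d\le3$ and in several other cases. Separability of semilinear sets by a different class of separators, the recognizable sets, is decidable; see [10].

We determine exactly how many facets an algorithm can guarantee for unions of progressions. The results are the following.

1. There is a dimension $d_0$ such that, for every $k\ge2$, no algorithm distinguishes separability with $k$ facets from inseparability with $2k-2$ hyperplanes in $Z^{d_0}$ (Proposition 2). In particular, both problems are undecidable with $k=2$ and $d$ fixed.
2. If all the progressions are finite, the same distinction is NP-hard in $Z^{30}$ for every fixed $k\ge2$ (Proposition 5).
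3. For fixed $k$ and $d$, it takes polynomial time either to find a separation with $2k-1$ facets or to conclude that there is none with $k$ facets (Proposition 7).

Thus a single additional facet turns an unsolvable problem into a polynomial one. It follows that in dimension $d_0$ the least number of facets can be approximated within a factor of 2, and within no smaller constant factor. For general boolean formulae we give an algorithm, not a polynomial one, that uses $2k+2$ hyperplanes (Proposition 8).

These results depend on the presentation of the sets by progressions. They give no new lower bound for explicitly listed points, and they do not cover the special case where $Q$ is the complement of a finite set $P$.

Two ideas are borrowed. Splitting a point into a pair that must be separated is from [8]. Expressing a separating halfspace through the facets of the inner set is an idea used by Mitchell and Suri [9].

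## 2. Arithmetic with Two Hyperplanes

Suppose two halfspaces together contain a progression, while neither contains all of it. Then one takes over from the other at some integer index. In this section we use these indices as the unknowns of a Diophantine equation.

**Definition.** A *quadratic system* in the unknowns $y_1,\dots,y_N$ is a finite list of equations

$$\sum_{l=0}^N\varphi_ly_l=y_iy_j\qquad(0\le i,j\le N),$$

where $y_0=1$ and the $\varphi_l$'s are nonnegative integers. The system is *solvable* if it has a solution in positive integers.

We rely on two known facts.

First, *there is an $N$ for which solvability is undecidable.* By the Davis–Putnam–Robinson–Matiyasevich theorem [7], there is a fixed integer polynomial $D(a,y)$ for which one cannot decide, given a positive integer $a$, whether $D(a,y)=0$ has a solution in positive integers. Write this equation as $D_1=D_2$, where both sides are nonzero polynomials with nonnegative coefficients. Introducing an unknown for $a$, for each constant, and for each intermediate sum and product yields a quadratic system with a fixed number of unknowns. Linear equations are obtained by taking $j=0$.

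Second, Manders and Adleman proved that it is NP-complete to decide, given positive integers $\alpha,\beta,\gamma$ in binary, whether $\alpha y_1^2+\beta y_2=\gamma$ has a solution in positive integers (see [3, Problem AN8]). This is the quadratic system

$$y_3=y_1y_1,\qquad \alpha y_3+\beta y_2=y_4y_0,\qquad \gamma y_0=y_4y_0. \tag{1}$$

Here $N=4$, and in every solution all the unknowns are less than $B=\gamma+1$.

Given a quadratic system, append the *trivial equations* $y_i=y_iy_0$ $(1\le i\le N)$. Let $M\ge1$ be an integer that bounds $\sum_l\varphi_l$ in every equation. Put $n=N+2$, and denote the unit vectors of $R^n$ by $e_*,e_0,\dots,e_N$. We identify the left-hand side of an equation with the vector $\varphi=\sum_l\varphi_le_l$.

Let $S\subset Z^n\times Z^n$ be the union of the following points and progressions, where $m=0,1,2,\dots$:

- (a) the points $(e_*,0)$, $(0,e_*)$, $(e_i-2e_*,0)$, and $(0,e_i-2e_*)$ for $0\le i\le N$;
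- (b) the progression $\big(e_0-me_*,\ me_0-3M(e_0+\dots+e_N)\big)$;
- (c) for every equation $(\varphi,i,j)$, the two progressions

$$\big(\varphi-me_j+e_*,\ (m-1)e_0-e_i+e_*\big),\qquad \big((m-1)e_j-\varphi+e_*,\ e_i-me_0+e_*\big).$$

For an integer $B\ge2$, let $S_B$ be obtained by restricting these progressions to $m\le3M(N+1)B$ and adding the points $(Be_0-e_i,0)$ and $(0,Be_0-e_i)$ for $1\le i\le N$.

We say that a pair $(x,x')$ of vectors in $R^n$ *covers* a set if every point $(u,v)$ of the set satisfies $x^Tu>0$ or $x'^Tv>0$.

**Proposition 1.**

- (i) *If the system is solvable, then $(x,x)$ covers $S$ for some vector $x$ of positive integers with $x_*=1$.*
- (ii) *If some pair of real vectors covers $S$, then the system is solvable.*
- (iii) *If all the unknowns are less than $B$ in every solution, then (i) and (ii) also hold for $S_B$.*

*Proof.* (i) Given a solution $y$, let $L=1+3M(y_0+\dots+y_N)$, and put $x_*=1$ and $x_i=Ly_i$. The points (a) are covered since $L>2$. In (b), the first inner product is positive for $m<L$, and the second for $m\ge L$. In the first progression of (c), the inner products are

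$$Ly_j(y_i-m)+1\qquad\text{and}\qquad L(m-1-y_i)+1.$$

The former is positive for $m\le y_i$, and the latter for $m>y_i$. In the second progression of (c), the two ranges are interchanged.

(ii) Let $(x,x')$ cover $S$. By (a), $x_0$ and $x_0'$ are positive, so we may scale the two vectors to have $x_0=x_0'=1$. Write $\varepsilon=x_*$ and $\varepsilon'=x'_*$. Again by (a), we have $x_i>2\varepsilon>0$ and $x_i'>2\varepsilon'>0$ for every $i$. In particular, $\varepsilon,\varepsilon'<\frac12$.

Fix an equation $(\varphi,i,j)$. Let $\mu$ and $\mu'$ be the largest integers such that

$$\mu x_j<\varphi^Tx+\varepsilon,\qquad \mu'<x_i'+\varepsilon'.$$

Both are nonnegative. The first progression of (c) at $m=\mu+1$, and the second at $m=\mu'+1$, give

$$\mu>x_i'-\varepsilon',\qquad \mu'x_j>\varphi^Tx-\varepsilon .$$

Hence $(\mu-\mu')x_j<2\varepsilon<x_j$ and $\mu'-\mu<2\varepsilon'<1$, so $\mu=\mu'$. The common value is the integer nearest to $x_i'$, which we denote by $y_i$. We have shown that

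$$|\varphi^Tx-y_ix_j|<\varepsilon. \tag{2}$$

Clearly $y_0=1$. For the trivial equations, (2) says that $|x_i-y_i|<\varepsilon$, and therefore $y_i\ge1$. For a general equation, (2) now implies

$$\Big|\sum_l\varphi_ly_l-y_iy_j\Big|<(M+1+y_i)\,\varepsilon. \tag{3}$$

Consider (b) at $m=\lfloor3M(x_0'+\dots+x_N')\rfloor$. The second inner product is not positive, so $m\varepsilon<1$. We have $m\ge3M$. For $i\ge1$ we also have $m\ge3M+y_i$, because $x_i'>y_i/2$. In either case $m\ge M+1+y_i$. Thus the left-hand side of (3) is a nonnegative integer less than 1, and $y$ is a solution.

(iii) The vector in (i) covers the added points. For (ii), the added points imply $x_i,x_i'<B$, and it suffices to check that the argument uses only indices that were kept. The trivial equations use indices at most $B+2$, and they yield $x_j>\frac12$ for every $j$. The other equations then use indices at most $2MB+2$. The index used in (b) is at most $3M(N+1)B$. □

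## 3. Separability with $2k-2$ Hyperplanes

**Proposition 2.** *There is a dimension $d_0$ with the following property. For every $k\ge2$, no algorithm distinguishes between these two cases for finite unions of progressions $P,Q\subset Z^{d_0}$:*

- (i) *$P$ and $Q$ are separable with $k$ facets;*
- (ii) *$P$ and $Q$ are not separable with $2k-2$ hyperplanes.*

*This holds even if the sets are known to be separable with finitely many facets.*

The proof occupies most of this section. We force $k$ of the hyperplanes to take prescribed forms, and we set the covering problem of Section 2 for every two of them. Each further hyperplane will be able to assist only one of the $k$. If there are at most $k-2$ further hyperplanes, then some two of the $k$ get no assistance, and they must solve the quadratic system.

Let $V$ be the space of polynomials $z(t)$ of degree at most 4 with coefficients in $R^n$. We identify $V$ with $R^{5n}$ through the coefficients, and we regard vectors of $R^n$ as constant polynomials. For a set $A\subset\{1,\dots,k\}$ with one or two elements, put

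$$D_A(t)=\prod_{a\in A}(t-a),\qquad V_A=\{z\in V: z(a)=0\text{ for all }a\in A\}.$$

The space $V_A$ has a basis $E_A$ consisting of the polynomials $t^lD_A(t)e$, where $0\le l\le4-|A|$ and $e$ is a unit vector of $R^n$. We write $a$ for $\{a\}$ in subscripts. For a linear function $g$ on $V$, let $\|g\|$ be the largest absolute value of its coefficients, and put

$$\nu_A(g)=\max_{z\in E_A}|g(z)|.$$

**Proposition 3.** *Given $k$, one can compute a rational $\delta>0$ with the following property. For every linear function $g\ne0$, there is an index that belongs to all the two-element sets $A$ with $\nu_A(g)<\delta\|g\|$.*

*Proof.* A family of two-element sets with no common index contains either two disjoint sets or a triangle $\{a,b\},\{b,c\},\{a,c\}$. We claim that in both cases the corresponding spaces $V_A$ span $V$. It suffices to check this for $n=1$.

For two disjoint sets, the spaces have dimension 3 and their intersection has dimension 1, so their sum has dimension 5. For a triangle, the three polynomials $D_A$ form a basis of the polynomials of degree at most 2. Their products with $1,t,t^2$ therefore span $V$.

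For each of these finitely many configurations, write every unit vector of $V$ as a rational combination of elements of the bases $E_A$ involved. Choose $\delta$ so that the sum of the absolute coefficients in each combination is at most $1/\delta$. Then $\max_A\nu_A(g)\ge\delta\|g\|$ over the sets of each configuration, which proves the claim. □

We now construct $P$ and $Q$ from the set $S$ of Section 2. Consider a progression $(u_m,v_m)$ of $S$, where a single point has only the index $m=0$. For $1\le a<b\le k$, put

$$s_m(t)=2(b-t)u_m+2(t-a)v_m .$$

Thus $s_m(a)=2(b-a)u_m$ and $s_m(b)=2(b-a)v_m$. Choose an integer $H$ such that $\|s_m\|_1\le H(m+1)$ for all the progressions and all $a$, $b$, and $m$. Choose an integer $\Gamma>2H/\delta$.

Let $\mathbf 1\in R^n$ be the vector of ones. Define $W_A\subset V_A$ to be the set of all the polynomials

$$w=\Gamma\sum_{z\in E_A}c_zz-\Lambda D_A^2\,\mathbf 1,\qquad c_z\in\{1,\dots,2k\}.$$

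The integer $\Lambda$ is chosen so large that $w(j)\le0$ coordinatewise for all $w\in W_A$ and all $j=1,\dots,k$. This is possible because $w(j)=0$ for $j\in A$, while $D_A(j)^2\ge1$ for $j\notin A$.

These sets have the following property, for any linear function $g$.

(∗) *An interval of length less than $\Gamma\nu_A(g)$ contains $g(w)$ for at most a fraction $1/(2k)$ of the elements $w\in W_A$.*

To see this, fix all the coefficients $c_z$ except one for which $|g(z)|=\nu_A(g)$. At most one of its $2k$ values puts $g(w)$ in the interval.

The points of $P$ and $Q$ are introduced in pairs $(\pi,\rho)$, with $\pi\in P$ and $\rho\in Q$.

1. For every $a$, every $w\in W_a$, and every $m\ge0$, we take the *pinning pair*

$$\pi=(m+1)w+e_*,\qquad \rho=(m+1)w+2e_*.$$

2. For every $a<b$, every $w\in W_{\{a,b\}}$, every progression of $S$, and each of its indices $m$, we take the *test pair*

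$$\pi=(m+1)w,\qquad \rho=(m+1)w+s_m.$$

Both $P$ and $Q$ are finite unions of progressions in $Z^{5n}$.

**Proposition 4.**

- (i) *The sets $P$ and $Q$ are always separable with $kn$ facets.*
- (ii) *If the quadratic system is solvable, they are separable with $k$ facets.*
- (iii) *If they are separable with $2k-2$ hyperplanes, the system is solvable.*

*Proof.* (i) Use the functions $e^Tz(j)-\frac32$, where $e$ is a unit vector of $R^n$ and $1\le j\le k$. They are negative on $P$. Every point of $S$ has a positive coordinate, so at every point of $Q$ one of these functions is positive.

(ii) Take $x$ from Proposition 1(i), and put $f_j(z)=x^Tz(j)-\frac32$. Since $x$ is positive, $x_*=1$, and $w(j)\le0$, every $f_j$ is negative on $P$. In a pinning pair for $a$, we have $f_a(\rho)=\frac12$. In a test pair,

$$f_a(\rho)=2(b-a)x^Tu_m-\tfrac32,\qquad f_b(\rho)=2(b-a)x^Tv_m-\tfrac32 .$$

One of the two inner products is a positive integer, so one of these values is positive.

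(iii) Write each of the separating hyperplanes as the zero set of $f=g+c$, where $g\ne0$ is linear and $c$ is a constant. If $f$ separates $\pi$ from $\rho$, then

$$|f(\pi)|<|g(\rho-\pi)|. \tag{4}$$

We first identify $k$ of the hyperplanes. Fix $a$. For each $w\in W_a$, some $f$ separates the corresponding pinning pairs for infinitely many $m$. By (4), its linear part satisfies $g(w)=0$. By (∗), a function $g$ with $\nu_a(g)>0$ vanishes on at most a fraction $1/(2k)$ of $W_a$. There are fewer than $2k$ hyperplanes, so one of them has $\nu_a(g)=0$. It has the form

$$f_a(z)=(x^a)^Tz(a)+c_a,\qquad x^a\in R^n.$$

Changing its sign if necessary, we assume $c_a\le0$. The hyperplanes $f_1,\dots,f_k$ are distinct, because $V_a+V_b=V$ for $a\ne b$.

At most $k-2$ hyperplanes remain. For each of them, mark one index as provided by Proposition 3. Choose two unmarked indices $a<b$, and let $A=\{a,b\}$. We claim that

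$$\nu_A(g)\ge\delta\|g\|\quad\text{for every hyperplane other than }f_a\text{ and }f_b. \tag{5}$$

For the remaining hyperplanes, this follows from the choice of $A$. For $f_j$ with $j\notin A$, both $\nu_{\{j,a\}}$ and $\nu_{\{j,b\}}$ vanish. The sets $\{j,a\}$, $\{j,b\}$, and $A$ have no common index, so (5) follows from Proposition 3.

Now fix a point $(u_m,v_m)$ of $S$, and consider its test pairs for $A$ as $w$ ranges over $W_A$. If $f=g+c$ separates such a pair, then (4) gives

$$\Big|g(w)+\frac{c}{m+1}\Big|<H\|g\|.$$

This confines $g(w)$ to an interval of length $2H\|g\|<\Gamma\delta\|g\|$. By (5) and (∗), each hyperplane other than $f_a$ and $f_b$ separates at most a fraction $1/(2k)$ of these pairs. Hence one of the pairs is separated by $f_a$ or by $f_b$.

Suppose it is separated by $f_a$. Since $f_a(\pi)=c_a\le0$, we must have

$$f_a(\rho)=2(b-a)(x^a)^Tu_m+c_a>0,$$

and so $(x^a)^Tu_m>0$. If the pair is separated by $f_b$, then likewise $(x^b)^Tv_m>0$. Thus $(x^a,x^b)$ covers $S$, and Proposition 1(ii) applies. □

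Proposition 2 follows with $d_0=5(N+2)$, where $N$ is a number of unknowns for which solvability is undecidable. This dimension does not depend on $k$. Appending zero coordinates extends the result to every larger dimension.

The same construction works for finite sets, once the pinning is made quantitative.

**Proposition 5.** *For every fixed $k\ge2$, it is NP-hard to distinguish between the two cases of Proposition 2 for unions of finite progressions in $Z^{30}$.*

*Proof.* Start from the system (1), so that $n=6$ and $5n=30$. Use $S_B$ in place of $S$, and restrict the pinning pairs to $m+1\le T^{2k}$, where the integer $T\ge5$ is chosen below. The proof of Proposition 4(ii) is unchanged. Suppose, conversely, that at most $2k-2$ hyperplanes separate the sets.

Fix $a$ and $w\in W_a$. Among the pinning pairs with $m+1=T,T^2,\dots,T^{2k}$, two are separated by the same $f=g+c$. Let their exponents be $l<l'$. By (4), $g(e_*)\ne0$, and we normalize $f$ so that $g(e_*)=1$. The values of $f$ at $T^lw+e_*$ and at $T^{l'}w+e_*$ then both lie in $(-1,0)$. Therefore $T^l|g(w)|<1/(T-1)$, which implies

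$$|g(w)|<1/T\qquad\text{and}\qquad c<-\tfrac34 .$$

Some hyperplane $f_a=g_a+c_a$ is obtained in this way from more than a fraction $1/(2k)$ of $W_a$. By (∗), it satisfies $\nu_a(g_a)\le2/T$.

The hyperplanes $f_1,\dots,f_k$ are distinct. Indeed, if $f_a=f_b$ with $a<b$, then applying their linear part to the identity $(b-a)e_*=(t-a)e_*-(t-b)e_*$ would give $1\le4/T$.

Define $x^a\in R^n$ by $g_a(u)=(x^a)^Tu$ for constant polynomials $u$. For every $z\in V$, the polynomial $z-z(a)$ belongs to $V_a$. The absolute values of its coordinates in the basis $E_a$ sum to at most $\kappa\|z\|_1$, where $\kappa$ depends only on $k$. Thus

$$|g_a(z)-(x^a)^Tz(a)|\le2\kappa\|z\|_1/T. \tag{6}$$

Choose $T$ so that the right-hand side is less than $\min(\frac12,\delta)$ at all the points of the test pairs and at all the elements of the bases $E_A$. These points do not depend on $T$, and polynomially many bits suffice for $T$.

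By (6), whenever $j\in A$ we have $\nu_A(g_j)<\delta\le\delta\|g_j\|$. This is all that was needed of $f_j$ in the proof of (5). As before, there are $a<b$ such that every point $(u_m,v_m)$ of $S_B$ has a test pair for $\{a,b\}$ that is separated by $f_a$ or by $f_b$.

Suppose it is separated by $f_a$. By (6) and $c_a<-\frac34$, we have $f_a(\pi)<0$. Hence $f_a(\rho)>0$, and (6) forces $(x^a)^Tu_m>0$. The case of $f_b$ is the same. Thus $(x^a,x^b)$ covers $S_B$, and the system is solvable by Proposition 1(iii).

For fixed $k$, the number of progressions is bounded and all their data have polynomial size. □

## 4. Separability with $2k-1$ Facets

The undecidability comes from the gaps between consecutive points of a progression, which a separating polyhedron may enter. We now show that splitting facets in two closes all but a short, explicit list of these gaps.

Let $K$ be the cone of affine functions that are nonpositive on $P$. Each progression of $P$ imposes two linear inequalities: one at its first point, and one at its last point or on its direction. Hence $K$ is a rational polyhedral cone in $R^{d+1}$. Fix a finite set $G$ of functions with integer coefficients that generates $K$. For fixed $d$, such a set can be computed in polynomial time, by finding the lineality space and enumerating the extreme rays modulo that space.

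Suppose $Q$ consists of $q$ progressions. Write the $i$th as $z_i(m)=p_i+mr_i$ $(0\le m\le\ell_i)$, and extend this notation to real arguments $\tau$. The *slope* of an affine function $v$ on this progression is $v(z_i(1))-v(z_i(0))$. Put

$$C=4(d+1)q+1.$$

For an integer $m$ with $0\le m<\ell_i$, call the gap $(m,m+1)$ *exceptional* for $i$ if some $v\in G$ has a slope $\beta$ with

$$|v(z_i(m))|<C|\beta| .$$

Each $v$ makes at most $2C$ gaps of a progression exceptional, and they can be listed directly. Let $Q^*$ consist of all the points $z_i(\tau)$ such that $\tau$ is real, $0\le\tau\le\ell_i$, and $\tau$ lies in no gap that is exceptional for $i$. Then $Q\subset Q^*$, and $Q^*$ is a union of at most $q(2C|G|+1)$ points, closed segments, and closed rays. Separability with facets is defined for $P$ and $Q^*$ as it is for $P$ and $Q$.

**Proposition 6.** *If $P$ and $Q$ are separable with $k$ facets, then $P$ and $Q^*$ are separable with $2k-1$ facets.*

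*Proof.* Let $f_1,\dots,f_k$ separate $P$ from $Q$, with repetitions if necessary. For each $i$, the set

$$U_i=\{\tau: 0\le\tau\le\ell_i,\ f_j(z_i(\tau))\le0\text{ for all }j\}$$

is convex and contains no integer. It is therefore empty or contained in a single gap $(m_i,m_i+1)$. Call $i$ *bad* if $U_i$ is nonempty and this gap is not exceptional. Only the gaps of the bad indices need further attention.

Let $i$ be bad. At each end of its gap some $f_j$ is positive, and no $f_j$ is positive at both ends. We can therefore choose $j(i)\ne k$ such that $f_{j(i)}$ is positive at one end. This function vanishes somewhere in the gap.

Fix $j<k$ and write $f=f_j$. By Carathéodory's theorem, $f=\sum_s\lambda_sv_s$, with at most $d+1$ terms, $\lambda_s>0$, and $v_s\in G$. Choose the numbers $\eta_s$ independently and uniformly from $[-\frac12,\frac12]$, and put

$$h=\sum_s\eta_s\lambda_sv_s .$$

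On $P$, every $v_s$ is nonpositive, so both $f+h$ and $f-h$ are at most $f/2<0$. At every point,

$$\max(f+h,f-h)=f+|h|\ge f.$$

Thus we may replace $f$ by the two functions $f\pm h$ without losing any point at which $f$ was positive.

Let $i$ be a bad index with $j(i)=j$, and put $\sigma=\sum_s\lambda_s|v_s(z_i(m_i))|$. Since the gap is not exceptional, the slopes of $f$ and $h$ on this progression have absolute values at most $\sigma/C$ and $\sigma/(2C)$, respectively. As $f$ is not constant on the gap, $\sigma>0$. As $f$ vanishes in the gap, $f\ge-\sigma/C$ throughout it. Consequently, $f+|h|$ is positive on the whole gap provided that

$$|h(z_i(m_i))|>2\sigma/C. \tag{7}$$

One of the terms of $\sigma$ is at least $\sigma/(d+1)$. Fixing all the other $\eta_s$'s shows that (7) fails with probability at most $4(d+1)/C<1/q$. Hence some choice of the $\eta_s$'s satisfies (7) for all the bad $i$ with $j(i)=j$.

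We do this for $j=1,\dots,k-1$ and keep $f_k$. The resulting $2k-1$ functions separate $P$ from $Q^*$. □

We use the following result of real algebraic geometry [2]. Consider a boolean combination of integer polynomial inequalities, with the number of variables and the degrees fixed. In polynomial time one can decide whether it has a real solution and, if so, compute one. The coordinates of this solution are represented, with polynomial size, in a real number field of bounded degree. Exact arithmetic and comparisons in this representation take polynomial time.

**Proposition 7.** *There is an algorithm that, given $k$ and finite unions of progressions $P,Q\subset Z^d$, either finds at most $2k-1$ separating facets with integer coefficients, or correctly reports that $k$ facets do not suffice. For fixed $k$ and $d$, it runs in polynomial time.*

*Proof.* Compute $G$ and $Q^*$. Take as unknowns the $(2k-1)(d+1)$ coefficients of the affine functions $f_1,\dots,f_{2k-1}$. Negativity on $P$ is expressed by strict and weak linear inequalities. For each segment or ray of $Q^*$, the requirement has the form

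$$\max_j(\alpha_j+\beta_j\tau)>0\quad\text{for all }\tau\in[0,1]\quad(\text{or for all }\tau\ge0),$$

where the $\alpha_j$'s and $\beta_j$'s are integer linear forms in the unknowns. By quantifier elimination, this is equivalent to a quantifier-free condition on the $\alpha_j$'s and $\beta_j$'s that depends only on $k$.

For fixed $k$ and $d$, we thus obtain a system of polynomial size and bounded degree in a fixed number of variables. If it has no solution, then by Proposition 6 the sets are not separable with $k$ facets. Otherwise we compute an algebraic solution. It separates $P$ from $Q$, since $Q\subset Q^*$.

It remains to obtain integer coefficients. For each $i$ and $j$, the indices $m$ with $f_j(z_i(m))>0$ form an interval of integers, possibly empty or infinite. Its finite endpoints are either ends of the progression or are obtained by rounding an algebraic number of polynomial size. They can therefore be computed in polynomial time.

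Now require of an affine function that it be negative on $P$ and positive on these same intervals. This amounts to strict inequalities at finite endpoints and weak inequalities on the slopes of infinite progressions. The resulting linear system is homogeneous, has integer data of polynomial size, and is satisfied by $f_j$. Linear programming gives an integer solution, which replaces $f_j$. Constant functions are discarded.

When $k$ and $d$ are not fixed, every step is still effective. □

A similar guarantee holds for general boolean formulae, without the bound on the running time.

**Proposition 8.** *There is an algorithm that, given $k$ and finite unions of progressions $P,Q\subset Z^d$, either separates the sets with at most $2k+2$ hyperplanes, or correctly reports that $k$ hyperplanes do not suffice.*

*Proof.* We may assume that every infinite progression has a nonzero difference. The sign of an affine function along such a progression is eventually constant. If $k$ hyperplanes suffice, then there are $k$ functions with the following property: for any two infinite progressions, one from $P$ and one from $Q$, one of the functions has opposite nonzero eventual signs on them.

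This condition depends only on the signs of the functions at the first points and on the signs of their slopes. It can therefore be decided by finitely many linear programs. If it fails, we report that $k$ hyperplanes do not suffice. Otherwise we obtain $k$ functions with integer coefficients, and an index $m_0$ beyond which all of them have their eventual signs.

Choose a nonzero integer vector $w$ that is not orthogonal to the difference of any infinite progression. Choose a half-integer $\theta$ so that the slab $|w^Tz|<\theta$ contains all the finite progressions and all the points of index at most $m_0$. The slab contains only finitely many points of $P\cup Q$. By enumeration [8, Section 4], we either separate these points with $k$ rational hyperplanes or conclude that $k$ hyperplanes do not suffice.

Two points of $P$ and $Q$ that lie outside the slab are separated by the first family, and two that lie inside it by the second. The two boundary hyperplanes of the slab separate all the other pairs. Finally, scale each function $f$ to have integer coefficients and replace it by $2f+1$. This preserves the separations and leaves no integer point on a hyperplane, so the sets are separated through a boolean formula. □

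**Proposition 9.** *For finite unions of progressions that are separable with finitely many facets, let $k_f$ be the least number of separating facets and $k_h$ the least number of separating hyperplanes.*

- (i) *One can compute a separation with at most $2k_f-1$ facets, and a separation with at most $2k_h+2$ hyperplanes.*
- (ii) *For every $d\ge d_0$ and $\varepsilon>0$, no algorithm computes, for all such sets in $Z^d$, a number between $k_f$ and $(2-\varepsilon)k_f$. The same is true of $k_h$.*

*Proof.* For (i), run the algorithms of Propositions 7 and 8 with $k=1,2,\dots$ until they produce a separation.

For (ii), fix $k\ge2$ with $k>1/\varepsilon$. In the first case of Proposition 2 we have $k_h\le k_f\le k$, so the computed number would be less than $2k-1$. In the second case it would be at least $2k-1$. This would distinguish the two cases. □

The last step in the proof of Proposition 7 shows that any separation with $k$ facets can be made integral. Proposed integer facets can be checked effectively. Hence, by Proposition 2, no computable function of the input bounds the coefficients that are needed, even for two facets in dimension $d_0$. For explicitly listed points, coefficients of polynomial size always suffice [8].

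Three questions are left open. For general boolean formulae, the best guarantee lies between $2k-1$ and $2k+2$, and we have not determined it. We have not tried to minimize $d_0$, and the plane is not settled here. Finally, our lower bounds apply to all semilinear sets, but our algorithms use the fact that a progression has only one period.
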